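# Optimal Finite-Horizon Regret for Multi-Armed Bandits in Online Pricing Settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who learns the best of $K$ prices from purchase decisions can rely on two facts: the conversion rate decreases with the price, and it is often known to be small. Trovò, Paladino, Restelli and Gatti built both facts into upper confidence bound policies, but their regret bounds still charge every suboptimal price separately. General-purpose algorithms for structured bandits attain the optimal asymptotic constant, but their lower-order terms can dominate when the gaps are small. In this paper, we determine the leading term of the regret at a finite horizon $N$. It is an explicit weighted sum of logarithms. It never exceeds the Graves–Lai term and can be smaller by a constant factor. We design an anytime algorithm that attains this term with coefficient one. Its remainder is a packing quantity times $(\log N)^{2/3}$, up to a factor polylogarithmic in $K$ and $\log N$ when conversion rates are at most $1/2$. We prove a matching lower bound, at the same horizon, for all policies with a UCB-type guarantee. The same algorithm has worst-case regret $\tilde O(\min\{\sqrt{KN},N^{2/3}\})$.

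## 1. Introduction

We consider a seller with an unlimited supply of a good, who offers one of finitely many prices to each arriving buyer and observes only whether a sale takes place. The probability of a sale at a given price, called the *conversion rate*, is unknown. This is a Multi-Armed Bandit (MAB) problem whose arms are the prices. In e-commerce, sales are rare and neighbouring prices earn similar revenues, so the horizon is seldom long compared with the time needed to tell prices apart. Guarantees should therefore remain accurate when the gaps between the arms are small.

Trovò et al. [1] single out two properties of this problem. The conversion rates are *monotone* in the price, and they are *bounded* by a known value $\mu_{\max}$. Let $a_i$ be the prices and $\Delta_i$ the revenue gaps. Their algorithms UCB1-M and UCB-LM have regret bounds [1, Theorems 1 and 5] with leading terms

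$$\sum_{i:\Delta_i>0}\frac{8a_i^2\log N}{\Delta_i}\qquad\text{and}\qquad\sum_{i:\Delta_i>0}\frac{32\mu_{\max}a_i^2\log N}{\Delta_i},\tag{1}$$

respectively, the second for $\mu_{\max}\le 1/2$. Monotonicity improves their experiments but brings no gain in (1). We determine how much the two properties are worth at a given horizon.

### 1.1. Related Works

For a fixed instance and $N\to\infty$, the optimal regret in a structured bandit is $c\log N$, where $c$ is the value of the Graves–Lai program [2]. Our model also arises in wireless rate selection. There, Combes et al. [3] obtain asymptotic optimality under an additional unimodality assumption, and Gupta et al. [4] express the lower bound for monotone success probabilities as a linear program.

Several algorithms attain or approach the Graves–Lai constant for general structures, under regularity conditions [5, 6, 7, 8]. The closest to our aim are those of Degenne et al. [6] and of Wagenmaker and Foster [8], which have finite-time guarantees. Their lower-order terms involve further parameters of the instance, such as the inverse minimum gap. To our knowledge, these terms have not been bounded by a multiple of $c$ that is uniform in the gaps.

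For unstructured bandits, Lai [9] showed that $\log N$ should be replaced by $\log(N\Delta_i^2)$ when the gaps are small, and Lattimore [10] gave finite-time refinements. We obtain a result of this kind for pricing, where the arms share information.

The worst-case rate $N^{2/3}$ for posted prices is due to Kleinberg and Leighton [11]. Cesa-Bianchi et al. [12] show that the rate $\sqrt{KN}$ persists under monotonicity. Adaptive discretization [13] gives bounds in terms of packing numbers, including variance-aware bounds for pricing [14]; see also [15] for one-sided Lipschitz rewards. These results concern orders of growth and do not identify leading constants.

Our algorithm borrows several ideas. Using lower prices to bound higher ones comes from [1], and summing empirical divergences across arms from [16]. Refining a partition adaptively comes from [13], and following a low-confidence search with a verification step from [17].

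### 1.2. Original Contributions

Our main result is an anytime algorithm whose regret is at most an explicit quantity $\Phi_N$ plus a remainder with absolute constants (Theorem 2), together with a lower bound that has the same leading term at the same horizon (Theorem 4). Neither result needs a unique optimal price, a minimum gap or a minimum spacing of the prices.

We have $\Phi_N\le c\log N$, and $c\log N$ is at most one sixteenth of either term in (1). It can be smaller than both by a factor of order $K$. Both proofs rest on an identity that writes the regret as a nonnegative combination of the information gathered against each price (Theorem 1).

### 1.3. Paper Organization

Section 2 introduces the model. Section 3 presents the identity, the algorithm and the bounds. Section 4 compares them with earlier guarantees, and Section 5 concludes. All proofs are in Appendix A.

## 2. Problem Formulation

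### 2.1. Stationary Pricing Model

The seller knows the prices $0<a_1<\dots<a_K$, where $K\ge2$, and a number $\mu_{\max}\in(0,1]$. An *instance* is a vector $\mu$ with

$$\mu_{\max}\ge\mu_1\ge\dots\ge\mu_K\ge0.$$

The choice $\mu_{\max}=1$ means that only monotonicity is known. Pulling arm $i$ produces an independent Bernoulli outcome with mean $\mu_i$, and the reward is $a_i$ times the outcome.

Write $r_i=a_i\mu_i$, $r=\max_i r_i$ and $\Delta_i=r-r_i$, and let $a_*$ be the largest optimal price. We assume $r>0$, since otherwise there is no regret. If $T_i(N)$ counts the pulls of arm $i$ in $N$ rounds, the pseudo-regret is

$$\overline R_N=\sum_i\Delta_i\,\mathbb E[T_i(N)].$$

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put $d(x,q)=\mathrm{kl}(x,q)\mathbb 1\{x<q\}$. We write $z_+=\max\{z,0\}$ and $\log^+z=(\log z)_+$. The letter $C$ denotes absolute constants that may change from line to line.

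### 2.2. Properties of the Pricing Problem

Arm $i$ would tie with the optimum at conversion rate $q_i=r/a_i$. We call a suboptimal arm *competitive* if $q_i<\mu_{\max}$, and denote the set of such arms by $\mathcal C$.

By monotonicity, arm $i$ can earn more than $r$ only if all arms $j\le i$ convert at a rate above $q_i$. The *information* against $i\in\mathcal C$ carried by a vector of pull counts $n\in\mathbb R_+^K$ is therefore

$$I_i(n)=\sum_{j\le i}n_j\,d(\mu_j,q_i).$$

The Graves–Lai constant of the problem is

$$c=\min\Big\{\sum_j n_j\Delta_j:\ n\in\mathbb R_+^K,\ I_i(n)\ge1\text{ for all }i\in\mathcal C\Big\}.$$

At a finite horizon it also matters how much an arm could gain. Let $\bar\mu_i$ be the minimum of $\mu_{\max}$ and the conversion rates of the optimal arms $j<i$, which can be observed without regret. The *stake* of $i\in\mathcal C$ is

$$\sigma_i=\min\{\Delta_i,\ a_i\bar\mu_i-r\}>0.$$

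Two more quantities appear in the remainders. A set $S$ of suboptimal arms is *separated* if $q_i\le(q_j+\mu_j)/2$ for all $j<i$ in $S$. Define

$$h_i=\frac{a_ir}{\Delta_i},\qquad H=\max_{S\text{ separated}}\sum_{i\in S}h_i,\qquad \kappa=\max_{i:\,q_i<\mu_{\max}}\frac1{1-q_i},$$

with $\kappa=1$ if no arm qualifies. Singletons are separated, so $h_i\le H$. If $\mu_{\max}\le1/2$, then $\kappa\le2$.

## 3. Exploiting the Pricing Properties at a Finite Horizon

We first express the regret in terms of information. We then design an algorithm that gathers almost no excess information, and show that its leading term cannot be reduced.

### 3.1. Exploiting the Monotonicity Property

Define weights $(y_i)_{i\in\mathcal C}$, from the highest price downwards, by the triangular system

$$\sum_{i\in\mathcal C,\ i\ge j}y_i\,d(\mu_j,q_i)=\Delta_j\qquad(j\in\mathcal C).\tag{2}$$

**Theorem 1.** *For every instance:*

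*(a) The weights are nonnegative, and $\sum_jn_j\Delta_j\ge\sum_{i\in\mathcal C}y_iI_i(n)$ for all $n\in\mathbb R_+^K$. Equality holds if $n$ is supported on optimal and competitive arms.*

*(b) We have $c=\sum_{i\in\mathcal C}y_i$ and $y_i\le\Delta_i/d(\mu_i,q_i)\le2h_i$.*

*(c) We have $c\le8H$. If every suboptimal arm is competitive, then $H\le12\kappa c$.*

Thus one unit of information against arm $i$ costs $y_i$, whichever competitive arms supply it. The leading term of the regret will be

$$\Phi_N=\sum_{i\in\mathcal C}y_i\,\log^+\!\Big(\frac{N\sigma_i^2}{a_*r}\Big).$$

Since $\sigma_i\le r\le a_*$, we have $\Phi_N\le c\log N$.

### 3.2. Exploiting both Properties: Locate and Sweep (LAS)

The algorithm maintains a revenue level $V_k$ that approaches $r$ from above, roughly halving its distance at each stage. The procedure LOCATE updates the level cheaply and with low confidence. As the level nears $r$, most of its pulls go to nearly optimal arms, so no separate exploitation phase is needed. At selected stages, the procedure SWEEP verifies that no price earns noticeably more than the level.

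Let $C_0$ be a sufficiently large absolute constant, and set

$$s_k=2^{-k}a_K,\qquad \ell_k=C_0\log\big(K(k+1)\big),$$

$$\gamma_k=\ell_k+5\lceil k^{1/3}\rceil^2,\qquad L_m=1+\big((m+1)^3-m^3\big)\log4.$$

**ALGORITHM 1: LAS**

1. Start a *run*: discard all data and set $V_0=3a_K$.
2. For stages $k=1,2,\dots$:
   - Set $V_k=\mathrm{LOCATE}(V_{k-1},s_{k-1},\gamma_k)+3s_k$.
   - If $k=m^3$ for an integer $m$, call $\mathrm{SWEEP}(V_k,s_k,L_m,\ell_k)$.
3. Whenever a call aborts, return to step 1.

LOCATE uses a fixed balanced binary tree whose nodes are intervals of indices, with root $[1,K]$ and singleton leaves. Within a run, its calls share one list of outcomes per arm. Let $\bar x_j(n)$ be the mean of the first $n$ outcomes in list $j$, with $\bar x_j(0)=0$. Arm $j$ is pulled only when its list is too short.

**ALGORITHM 2: LOCATE$(V,s,\gamma)$**

1. Put $n_j(w)=\lfloor2^{13}\gamma a_jV/w^2\rfloor$ and visit the root. To visit a node $[j,j']$:
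   - Go through the scales $w\in\{s,2s,4s,\dots\}$ with $w\le V$ in decreasing order. Stop at the first with $V-a_j\bar x_j(n_j(w))\ge w$, and call the left-hand side $g_j$. Abort if there is no such scale.
   - If $V(1-a_j/a_{j'})>g_j/32$, visit both children. Otherwise the node is *terminal*.
2. Let $g$ be the smallest $g_j$ computed. Abort if $g>5s$, and return $V-g$ otherwise.

Each call of SWEEP uses fresh outcomes. Below, $n_j$ and $\bar x_j$ are the current count and mean of arm $j$ within the call, and $a_0=0$.

**ALGORITHM 3: SWEEP$(V,s,L,\ell)$**

1. Let $J=\{i:\ a_i\mu_{\max}>V+s/2\text{ and }a_i>(1+\frac{s}{4KV})a_{i-1}\}$. Return if $J$ is empty.
2. Put $\theta_i=V/a_i$, $\ \Lambda=1+\max_{i\in J}\log\frac1{1-\theta_i}$ and $b=64\ell\Lambda+(\ell+\Lambda)\sqrt L$.
3. For $i\in J$ in increasing order, consider the running statistic
$$Z_i=\sum_{j\in J,\ j\le i}\big(n_jd(\bar x_j,\theta_i)-\ell\big)_+.$$
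   - If $Z_i\ge L$, skip arm $i$.
   - Otherwise pull arm $i$ until $Z_i\ge L+b$. Abort if this has not happened after $\lceil2^{13}(L+b+\ell)a_iV/s^2\rceil$ pulls.

The margin $b$ forces every pulled arm to contribute substantial information. This limits the number of arms that matter in any one statistic.

To state the guarantee, put

$$\lambda=\log\big(K\min\{\kappa,N\}\log N\big),\qquad\Gamma_N=\lambda(\log N)^{2/3}+\lambda^2(\log N)^{1/3}.$$

**Theorem 2.** *If policy LAS is run on any instance, then for every $N\ge3$,*

$$\overline R_N\le\Phi_N+CH\,\Gamma_N.$$

*Moreover, every suboptimal arm satisfies $\mathbb E[T_j(N)]\le C(\log N)^3\log(K\log N)\,a_jr/\Delta_j^2$.*

In particular, suppose that $\mu_{\max}\le1/2$ and every suboptimal arm is competitive. Then Theorem 1(c) gives

$$\overline R_N\le c\log N\,\Big(1+\frac{C\log^2(K\log N)}{(\log N)^{1/3}}\Big).$$

The relative error does not depend on the prices, the conversion rates or the gaps. The analysis also gives a gap-free bound.

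**Corollary 3.** *With $\mathcal L=\log N+\Gamma_N$, policy LAS satisfies, for every $N\ge3$,*

$$\overline R_N\le C\min\Big\{\sqrt{Ka_Kr N\mathcal L},\ (a_Kr^2N^2\mathcal L)^{1/3}\Big\}.$$

Since $r\le a_K\mu_1$, this recovers the rates of [11, 12] up to logarithmic factors, with $\mu_1N$ in place of $N$.

### 3.3. A Matching Lower Bound

A lower bound on a single instance must exclude policies that simply guess its optimum. Let $B\ge1$. We call a policy *$B$-regular at $(\mu,N)$* if

$$\mathbb E_\nu[T_j(N)]\le\frac{B\,a_1r}{\Delta_j(\nu)^2}$$

for every instance $\nu$ with optimal revenue at most $2r$ and every arm $j$ that is suboptimal in $\nu$. Here $r$ is the optimal revenue of $\mu$.

This is the usual form of a UCB guarantee. The analysis of UCB1-M in [1] gives $B=O(a_K^2\log(KN)/(a_1r))$. Theorem 2 gives $B=C(a_K/a_1)(\log N)^3\log(K\log N)$ for LAS.

**Theorem 4.** *Let $N\ge3$. Every policy that is $B$-regular at $(\mu,N)$, even one that knows $N$, has regret on $\mu$ satisfying*

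$$\overline R_N\ge\Phi_N-CH\log(BK\kappa\log N).$$

For LAS, the two theorems together give

$$|\overline R_N-\Phi_N|\le CH\big(\Gamma_N+\log(\kappa a_K/a_1)\big).$$

## 4. Comparison with Previous Regret Bounds

Theorem 1(b) and Pinsker's inequality give $y_i\le a_i^2/(2\Delta_i)$. Since $r<a_i\mu_{\max}$ on $\mathcal C$, we also have $y_i\le2\mu_{\max}a_i^2/\Delta_i$. Hence $\Phi_N$ is at most one sixteenth of either term in (1), on every instance.

The gain can be much larger. Let $\mu_{\max}\le1/2$ and $\varepsilon\le1/2$, and let all conversion rates equal $\mu_{\max}/4$. Take $a_K=2$ and place the other prices in $[2-2\varepsilon,2-\varepsilon]$. Every suboptimal arm is then competitive, with $h_i=\Theta(1/\varepsilon)$ and $\sigma_i=\Delta_i$. A separated set has at most two elements. Thus $c$ and $H$ are both $\Theta(1/\varepsilon)$, and Table 1 follows.

| Guarantee | Leading term |
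|---|---|
| UCB1-M [1] | $\Theta\big(K\log N/(\varepsilon\mu_{\max})\big)$ |
| UCB-LM [1], KL-R-UCB [3] | $\Theta(K\log N/\varepsilon)$ |
| Graves–Lai asymptotics [5, 6, 7, 8] | $c\log N$, for fixed $\varepsilon$ and $N\to\infty$ |
| **Theorems 2 and 4** | $c\log^+(N\mu_{\max}\varepsilon^2)$, uniformly in $\varepsilon$ and $\mu_{\max}$ |

Table 1: Leading terms in the example, where $c=\Theta(1/\varepsilon)$.

Now fix $K$ and $\mu_{\max}$, and let $\varepsilon=N^{-\alpha}$ with $0<\alpha<1/2$. The regret of LAS is $(1-2\alpha+o(1))\,c\log N$, and no policy that is regular with $B=N^{o(1)}$ has a smaller leading term. In this regime even the Graves–Lai term overstates the optimal regret.

## 5. Conclusions and Future Works

We have identified the leading term of the finite-horizon regret for pricing with monotone and bounded conversion rates, and attained it with an anytime algorithm.

The absolute constants are large and we have run no experiments, so we do not claim an advantage over [1] at short horizons. The factor $\Gamma_N$ is $o(\log N)$ only when $\lambda=o((\log N)^{1/3})$, and $H$ may be much larger than $c$ when some suboptimal arms are not competitive. The optimal order of the remainder is open, as is an extension to the nonstationary model of [1].

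## Appendix A. Proofs of the theorems

We use the standard inequalities

$$\frac{(x-q)^2}{2\max\{x,q\}}\le\mathrm{kl}(x,q)\le\frac{(x-q)^2}{q(1-q)}\tag{A.1}$$

and the representation

$$d(x,q)=\int_0^q\frac{(z-x)_+}{z(1-z)}\,dz.$$

The integrand is convex in $x$ and nondecreasing in $z$. Hence $d$ is convex in each argument and nondecreasing in $q$. Moreover,

$$d(x,q')\,d(x',q)\le d(x,q)\,d(x',q')\qquad(x'\le x,\ q'\le q<1).\tag{A.2}$$

To see this, split the two integrals over $[0,q]$ at $q'$ and cancel the common product. What remains follows by integrating $(z-x)_+(z'-x')_+\le(z-x')_+(z'-x)_+$ over $z\le q'\le z'$.

We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

### Appendix A.1. Proof of Theorem 1

**Part (a).** For $p\in\mathcal C$, let $F_p(x)=\sum_{i\in\mathcal C,\,i\ge p}y_id(x,q_i)$. Suppose $y_i\ge0$ for all $i\ge p$, which is true when $p=\max\mathcal C$. Then $F_p$ is convex, equals $r-a_p\mu_p$ at $\mu_p$, and vanishes on $[q_p,1]$. So $F_p(x)\le(r-a_px)_+$ for $x\ge\mu_p$, and

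$$F_p(\mu_j)\le(r-a_p\mu_j)_+\le\Delta_j\qquad\text{for all }j<p.$$

If $j$ is the predecessor of $p$ in $\mathcal C$, this and (2) give $y_j\ge0$. By induction, all weights are nonnegative, and $\sum_{i\in\mathcal C,\,i\ge j}y_id(\mu_j,q_i)\le\Delta_j$ for every arm $j$. Equality holds for competitive $j$ by (2), and for optimal $j$ because $\Delta_j=0$. Multiply by $n_j$ and sum.

**Part (b).** Define $x$, supported on $\mathcal C$, by solving $I_i(x)=1$ for increasing $i\in\mathcal C$. If $p$ precedes $i$ in $\mathcal C$, then inductively $\sum_{j<i}x_jd(\mu_j,q_i)\le I_p(x)=1$, so $x_i\ge0$. By (a), $x$ costs $\sum_iy_i$ and no feasible vector costs less. The bounds on $y_i$ follow from (2) and (A.1).

**Part (c).** Scan $\mathcal C$ upwards. Select its first arm, and then each arm $i$ with $q_i\le(q_p+\mu_p)/2$, where $p$ is the last arm selected. The selected set is separated.

Every $i\in\mathcal C$ has a selected $p\le i$ with $q_i-\mu_p\ge(q_p-\mu_p)/2$, so that $d(\mu_p,q_i)\ge\Delta_p^2/(8a_pr)$. Giving each selected arm $8a_pr/\Delta_p^2$ pulls is therefore feasible. This proves $c\le8H$.

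For the converse, note that $h_i=r/(q_i-\mu_i)$. By (A.1), every $S\subseteq\mathcal C$ satisfies

$$\sum_{i\in S}h_i=\sum_{i\in S}h_iI_i(x)\le\kappa\sum_jx_j\sum_{i\in S,\,i\ge j}a_i(q_i-\mu_j)_+.\tag{A.3}$$

Each term of the inner sum is at most $\Delta_j$. Taking a singleton gives $h_i\le\kappa c$. Now split a separated set into two parts.

- Arms with $\mu_i\le q_i/2$ have $a_i\le h_i\le2a_i$, and their prices grow by a factor of at least $4/3$. They contribute at most $8\kappa c$.
- Apply (A.3) to the remaining arms. Fix $j$, and let $p$ index the first nonzero term of the inner sum. Every nonzero term has $q_i>\mu_j\ge\mu_p>q_p/2$, so $a_i<2a_p$. By separation, $q_i-\mu_j$ at least halves from one term to the next. The inner sum is thus at most $4\Delta_j$, and these arms contribute at most $4\kappa c$. ∎

### Appendix A.2. Proof of Theorem 2

We analyse one run and account for restarts at the end. Draw all outcomes in advance, with one infinite list per arm for LOCATE and independent lists for each sweep. The levels $V_k$ are then functions of the LOCATE lists alone. The sweeps only decide whether the run continues.

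Since $s\le g\le\min\{5s,V\}$ whenever LOCATE returns, we have $V_{k+1}-V_k\in[-\frac72s_k,\frac12s_k]$ and

$$3s_k\le V_k\le4a_K,\qquad V_{k'}\le V_k+7s_{k'}\quad(k'\le k).\tag{A.4}$$

Call $V_k$ *correct* if $V_k-r\in[2s_k,4s_k]$. The level $V_0$ is correct.

In the sweep of stage $k$, every $i\in J$ has $a_i-V_k>s_k/2$, so $\Lambda\le k+2$. If $V_k$ is correct, then also $a_i-r\le9(a_i-V_k)$, so $\Lambda\le4+\log\kappa$.

Put $P_k=(k+1)^2\ell_k$ and $\epsilon_k=e^{-\ell_k/2}$. The quantities $\gamma_k$ and $\gamma_{k+1}$, and $L+b+\ell$ at stage $k$, are at most $CP_k$. All sample sizes of stage $k$ are at most some $M_k\le C4^kP_k$. These constants do not depend on $C_0$. We choose $C_0$ so large that each of the finitely many polynomials in $K,k,\ell_k$ occurring below is at most $e^{\ell_k/8}$.

By [18, Theorem 1], the running means of i.i.d. Bernoulli$(\mu_j)$ outcomes satisfy, for $M\ge2$ and $z>1$,

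$$\mathbb P\Big(\max_{n\le M}n\,\mathrm{kl}(\bar x_j(n),\mu_j)>z\Big)\le2e\lceil z\log M\rceil e^{-z}.\tag{A.5}$$

For $k\ge1$, let $\mathcal G_k$ be the event that $n\,\mathrm{kl}(\bar x_j(n),\mu_j)\le\gamma_k$ for all LOCATE lists and all $n\le M_k$. Let $\mathcal G_0$ be the sure event. Then

$$\mathbb P(\mathcal G_k^c)\le\epsilon_k\exp\big(-5\lceil k^{1/3}\rceil^2\big).\tag{A.6}$$

**Lemma 5.** *Let $0<w\le V$, $\gamma\ge1$ and $n\ge\lfloor2^{13}\gamma a_jV/w^2\rfloor$. Suppose that $n\,\mathrm{kl}(\bar x_j(n),\mu_j)\le\gamma$ and $\min\{a_j\bar x_j(n),r_j\}\le V$. Then $|a_j\bar x_j(n)-r_j|\le w/32$.*

*Proof.* Let $z$ be the error. If $n=0$, then $z\le a_j\le w/32$. Otherwise $n\ge2^{12}\gamma a_jV/w^2$, and (A.1) gives $z^2\le2(V+z)a_j\gamma/n\le2^{-11}w(w+z)$. This implies $z\le w/32$. ∎

#### The procedure LOCATE

Call an internal node $[j,j']$ *wide* if $q_j-q_{j'}\ge(q_j-\mu_j)/33$. Let $\mathcal V$ consist of arm $1$ and the left endpoints of the right children of wide nodes. This set is deterministic.

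**Lemma 6.** *Consider the call of LOCATE at stage $k$.*

*(a) If it returns within $N$ rounds, then $k\le\frac32\log_2N$.*

*(b) On $\mathcal G_k$, if it returns then $V_k$ is correct. If it does so within $N$ rounds, then also $s_k^2\ge a_*r/N$.*

*(c) On $\mathcal G_k$, if $V_{k-1}$ is correct, the call does not abort. It reads only arms in $\mathcal V$, and at most $2^{17}\gamma_ka_jr/\Delta_j^2$ outcomes of each suboptimal arm $j$.*

*(d) The suboptimal arms of $\mathcal V$ are covered by $C\log K$ separated sets.*

*Proof.* Write $V=V_{k-1}$ and $s=2s_k$. If the traversal is completed, the terminal nodes partition the arms. Each terminal node $[j,j']$ has $a_j\ge a_{j'}/2$, because $g_j\le V$. Reading arm $j$ at scale $w$ within $N$ rounds requires

$$2N\ge2^{13}a_jV/w^2.\tag{A.7}$$

(a) Let $\hat r=V-g$. The arm attaining $g$ has $a_j\ge\hat r$ and stopping scale $w\le10s_k$. As $V\ge\hat r$, (A.7) gives $\hat r\le s_k\sqrt N$, so $V\le11s_k\sqrt N$. For the terminal node containing arm $K$, (A.7) and $w\le V$ give $a_K\le2^{-11}NV$. Hence $2^k=a_K/s_k\le N^{3/2}$.

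(b) Suppose the traversal is completed. Lemma 5 gives $|g_j-(V-r_j)|\le g_j/32$ for every arm examined.

For a terminal node $[j,j']$, let $\omega=V(1-a_j/a_{j'})\le g_j/32$. Then $r_j\le V-\omega$, that is, $\mu_j\le V/a_{j'}$. Every arm $i$ of the node therefore has $r_i\le a_{j'}\mu_j\le r_j+\omega$, and so $V-r_i\ge\frac{30}{32}g_j$. Consequently

$$\tfrac{30}{32}\,g\le V-r\le\tfrac{33}{32}\,g.\tag{A.8}$$

If the call returns, then $|\hat r-r|\le5s/16\le s_k$, so $V_k$ is correct. The terminal node containing $a_*$ has $a_j\ge a_*/2$ and $w\le g_j\le\frac{33}{30}g\le11s_k$. Since $V\ge r$, (A.7) gives $s_k^2\ge a_*r/N$.

(c) Put $G=V-r_j\ge2s$. By Lemma 5, the stopping test succeeds at every scale $w\le G/2$, including $w=s$. The traversal is thus completed, and (A.8) gives $g<5s$.

The stopping scale exceeds $G/4$. So at most $2^{17}\gamma_ka_jV/G^2\le2^{17}\gamma_ka_jr/\Delta_j^2$ outcomes are read, as $V/(V-r_j)^2$ decreases in $V$. A node whose children are visited satisfies

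$$1-\frac{a_j}{a_{j'}}>\frac{V-r_j}{33V}\ge\frac{\Delta_j}{33r}.$$

Multiplying by $q_j$ shows that it is wide. Hence only arms in $\mathcal V$ are read.

(d) If $[j,j']$ is wide and $p\le j$, then $q_{j'}-\mu_p\le\frac{32}{33}(q_j-\mu_p)$. So if $33$ disjoint wide nodes lie between $p$ and $i$, then $q_i-\mu_p\le(q_p-\mu_p)/2$.

The wide nodes of a given depth are disjoint, and each contributes one of its own arms to $\mathcal V$. Group these arms by the rank of their node modulo $34$. The suboptimal arms of each group are separated, and there are at most $\lceil\log_2K\rceil$ depths. ∎

#### The procedure SWEEP

In the next two lemmas, $(V,s,L,\ell)$ are the arguments at stage $k$, and probabilities are conditional on everything preceding the sweep.

**Lemma 7.** *If $r>V+s$, the sweep ends without aborting with probability at most $e^{1-L}$.*

*Proof.* Fix an optimal arm. Let $i$ be the largest index not exceeding it with $a_i>(1+\frac s{4KV})a_{i-1}$. Then $r_i\ge re^{-s/(4V)}>V+s/2$, because $s\le V$. Hence $i\in J$, and $\mu_j>\theta_i$ for all $j\le i$.

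For the lists of this sweep, put

$$W_j=\max_{n\le M_k}n\,\mathrm{kl}(\bar x_j(n),\mu_j),\qquad Y_j=\min\{(W_j-\ell)_+,L\}.$$

At all times $Z_i\le\sum_{j\le i}(W_j-\ell)_+$, so avoiding an abort requires $\sum_jY_j\ge L$. The $Y_j$ are independent, and by (A.5),

$$\mathbb Ee^{Y_j}=1+\int_0^Le^z\,\mathbb P(W_j>\ell+z)\,dz\le1+2eL\lceil(\ell+L)\log M_k\rceil e^{-\ell}\le1+\frac1K.$$

Markov's inequality concludes the proof. ∎

**Lemma 8.** *If $V$ is correct, then with probability at least $1-\epsilon_k$ the sweep does not abort and its final counts satisfy, for all $i\in\mathcal C$,*

$$I_i(n)\le\Big(L+C(\ell+\Lambda)\sqrt L+C(\ell+\Lambda)^2\Big)\min\Big\{1,\frac{20K\sigma_i}{s}\Big\}.$$

*Proof.* If $J$ is empty, nothing is pulled and the claim is trivial. Otherwise, for $j\le i$ in $J$, put $D_{ij}=d(\mu_j,\theta_i)$. Note that $D_{jj}>0$. For an outcome of arm $j$, let $\xi_{ij}$ be the log-likelihood ratio of mean $\mu_j$ against mean $\theta_i$ if $\mu_j<\theta_i$, and $0$ otherwise. Let $X_{ij}$ be its sum over the pulls of $j$ so far. When $\mu_j<\theta_i$,

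$$X_{ij}=n_j\big(\mathrm{kl}(\bar x_j,\theta_i)-\mathrm{kl}(\bar x_j,\mu_j)\big).\tag{A.9}$$

This is nonpositive if $\bar x_j\ge\theta_i$. So in all cases $X_{ij}\le n_jd(\bar x_j,\theta_i)$.

**Concentration.** Write $\xi=\xi_{ij}$, $D=D_{ij}=\mathbb E\xi$ and $\phi(z)=e^{-z}-1+z$. We have $\xi\le\Lambda$. Also $\mathbb Ee^{-\xi}\le1$, so $\mathbb E\phi(\xi)\le D$.

The bounds $\phi(z)\ge z^2/2$ for $z\le0$ and $\phi(z)\ge z^2/(2+z)$ for $z\ge0$ give $z^2\le3\Lambda\phi(z)$ for $z\le\Lambda$. For such $z$ and $\beta\in[0,1]$, we get $\phi(\beta z)\le2\beta^2\Lambda\phi(z)$: use the power series when $z\le0$, and $\phi(\beta z)\le\beta^2z^2/2$ when $z\ge0$. Together with $e^z\le1+z+z^2$ for $z\le1$, these facts yield

$$\mathbb Ee^{-\beta\xi}\le e^{-\beta(1-2\beta\Lambda)D},\qquad\mathbb Ee^{\xi/\Lambda}\le e^{4D/\Lambda}.$$

Take $\beta=\min\{1/(4\Lambda),1/\sqrt L\}$, so that $\ell/\beta\le b$. Apply (A.5), Ville's inequality and a union bound. With probability at least $1-\epsilon_k$, throughout the sweep and for all $j$ and $p\le i$ in $J$,

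$$n_j\mathrm{kl}(\bar x_j,\mu_j)\le\ell,\qquad X_{jj}\le4n_jD_{jj}+\Lambda\ell,\tag{A.10}$$

$$\sum_{j\in J\cap[p,i]}X_{ij}\ge(1-2\beta\Lambda)\sum_{j\in J\cap[p,i]}n_jD_{ij}-b.\tag{A.11}$$

We work on this event.

**No abort.** If arm $i$ reaches its budget, Lemma 5 with $w=s$ gives $V-a_i\bar x_i\ge s$. By (A.1), $n_id(\bar x_i,\theta_i)\ge n_is^2/(2a_iV)\ge L+b+\ell$, so $Z_i\ge L+b$.

**Information in a window.** From now on, sums run over pulled arms and the $n_j$ are final counts. A pulled arm $j$ raises $Z_j$ by at least $b$, so $n_jd(\bar x_j,\theta_j)\ge b+\ell$. By (A.9) and (A.10),

$$n_jD_{jj}\ge b/8.\tag{A.12}$$

Let $p\le i$ be pulled arms such that $[p,i]$ contains at most $u$ pulled arms. Just before the last pull of $i$,

$$\sum_{j\in[p,i]}X_{ij}\le Z_i+u\ell\le L+b+u\ell.$$

Apply (A.11) at that moment, and add $D_{ii}\le\Lambda$ for the last pull. This gives

$$\sum_{j\in[p,i]}n_jD_{ij}\le(1+4\beta\Lambda)(L+2b+u\ell)+\Lambda\le L+9b+2u\ell=:\Psi(u).\tag{A.13}$$

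**Information outside a window.** Put $\rho_{ip}=D_{ip}/D_{pp}\le1$. For $p\le j\le i$, (A.2) gives

$$D_{ip}\le\rho_{ij}D_{jp},\qquad\text{hence}\qquad\rho_{ip}\le\rho_{ij}\rho_{jp}\le\rho_{ij}.\tag{A.14}$$

Suppose $[p,i]$ contains exactly $v=\lceil32(L/b+9)\rceil$ pulled arms. Then (A.12)–(A.14) give $v(b/8)\rho_{ip}\le\Psi(v)$. Since $b\ge64\ell$, this yields $\rho_{ip}\le1/2$. By (A.14), a window with $u=v\lceil\log_2(2L)\rceil$ pulled arms has $\rho_{ip}\le1/(2L)$.

Let $I^*$ be the maximum of $\sum_{j\le i}n_jD_{ij}$ over pulled arms $i$. In this sum, the last $u$ pulled arms contribute at most $\Psi(u)$. By (A.14), any earlier ones contribute at most $I^*/(2L)$. Therefore $I^*\le(1+1/L)\Psi(u)$. Using $L\ell/b\le\sqrt L$ and $\log(2L)\le C\ell$, we obtain

$$I^*\le L+C(\ell+\Lambda)\sqrt L+C(\ell+\Lambda)^2.$$

**From level $V$ to level $r$.** Let $i\in\mathcal C$ have $I_i(n)>0$. Then some pulled arm $p\le i$ has $\mu_p<q_i$. Put $\theta_i=V/a_i$. Comparing with the last pulled arm not exceeding $i$ gives $\sum_{j\le i}n_jd(\mu_j,\theta_i)\le I^*$. For $\mu_i\le\mu_j<q_i$, convexity in the second argument gives

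$$\frac{d(\mu_j,q_i)}{d(\mu_j,\theta_i)}\le\frac{q_i-\mu_j}{\theta_i-\mu_j}\le\frac{\Delta_i}{\Delta_i+V-r}\le\frac{\min\{\Delta_i,s\}}s.$$

It remains to show that $\min\{\Delta_i,s\}\le20K\sigma_i$. Since $p\in J$, we have $a_i\mu_{\max}-r>s$. If $j<i$ is optimal, then $\mu_j>q_i>\mu_p$, so $j<p$. The spacing condition in the definition of $J$, together with $V\le5\max\{r,s\}$, then gives

$$a_i\mu_j-r=r\Big(\frac{a_i}{a_j}-1\Big)>\frac{rs}{4KV}\ge\frac{\min\{r,s\}}{20K}.$$

As $\Delta_i\le r$, the claim follows. ∎

#### Control at an arbitrary level

The *calls at level $k$* are those with arguments $(V_k,s_k)$: the sweep of stage $k$, if there is one, and LOCATE at stage $k+1$. Let $U_{jk}$ be the number of outcomes of arm $j$ that they read, counting zero for a call that is never executed.

**Lemma 9.** *For every suboptimal arm $j$, every $k\ge0$ and every event $\mathcal A$,*

$$\mathbb E[U_{jk}\mathbb 1_{\mathcal A}]\le CP_k\frac{a_jr}{\Delta_j^2}\Big(\sqrt{\mathbb P(\mathcal A)}+\epsilon_k\Big).$$

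*Proof.* We split according to the value of $V=V_k$.

**Case $V\ge r-\Delta_j/2$.** Put $G=V-r_j\ge\Delta_j/2$, so that $V/G^2\le4r/\Delta_j^2$. For the list used by either call, let $\zeta$ be the last $n$ with $a_j\bar x_j(n)>r_j+\Delta_j/4$, or $0$ if there is none. Ville's inequality for the likelihood ratio, followed by (A.1), gives

$$\mathbb P(\zeta\ge n)\le\exp\big(-n\Delta_j^2/(32a_jr)\big).$$

Hence $(\mathbb E\zeta^2)^{1/2}\le Ca_jr/\Delta_j^2$. For $n>\zeta$ we have $V-a_j\bar x_j(n)\ge G/2$.

In LOCATE, let $w$ be the last scale tried for arm $j$. If $w>G/4$, at most $2^{17}\gamma_{k+1}a_jV/G^2$ outcomes are read. Otherwise the test failed at $2w\le G/2$. This forces $1\le n_j(2w)\le\zeta$, so $n_j(w)\le8\zeta$.

In SWEEP, the pulls of $j$ stop once $n_j>\zeta$ and $n_jG^2/(8a_jV)\ge L+b+\ell$. Rounding is absorbed because $a_jV/G^2\ge1$ for $j\in J$.

Each call thus reads at most $C(\zeta+P_ka_jr/\Delta_j^2)$ outcomes. The Cauchy–Schwarz inequality gives the first term of the bound.

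**Case $V<r-\Delta_j/2$.** Here $k\ge1$, and $\mathcal G_k$ fails by Lemma 6(b). The sample limits of the two procedures give $U_{jk}\le CP_ka_jr/s_k^2$.

Let $m_1=\lceil k^{1/3}\rceil$. Let $m_0$ be the least $m\ge1$ such that $m=m_1$ or $16s_{m^3}\le\Delta_j$. For $m_0\le m<m_1$, (A.4) gives

$$V_{m^3}+s_{m^3}\le V_k+8s_{m^3}<r.$$

Condition on the LOCATE lists and apply Lemma 7 to these sweeps. The run reaches level $k$ with conditional probability at most $4^{m_0^3-m_1^3}\le4^{m_0^3-k}$.

We also have $\Delta_j\le16s_{(m_0-1)^3}$, by minimality of $m_0$ or, if $m_0=1$, because $\Delta_j\le s_0$. Therefore

$$4^{m_0^3-k}\,\frac{\Delta_j^2}{s_k^2}\le256\cdot4^{m_0^3-(m_0-1)^3}\le256\,e^{5m_1^2}.$$

Multiplying by the probability in (A.6) gives the second term. ∎

#### The total regret

Let $\mathcal F_k$ be the event that $\mathcal G_k\cap\mathcal G_{k+1}$ holds and that the sweep of stage $k$, if executed, satisfies the conclusion of Lemma 8. By Lemmas 6 and 8, $\mathbb P(\mathcal F_k^c)\le3\epsilon_k$, and no call at level $k$ aborts on $\mathcal F_k$.

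Put $\pi_k=3\sum_{k'\ge k}\epsilon_{k'}$, so that $\sum_k\pi_k\le C$. The probability $\pi$ that the run ever aborts is at most $\pi_0\le1/2$. A run that reaches level $k$ either never aborts or aborts at a level $k'\ge k$. So level $k$ is reached with probability at most $1-\pi+\pi_k$.

Consider the first $N$ rounds of the run. By Lemma 6(a), only levels $k\le\bar k=\lfloor\frac32\log_2N\rfloor$ occur. We split the regret into three parts.

**Calls at level $k$ on $\mathcal F_k^c$.** By Lemma 9 and $h_j\le H$, their total expected regret is at most

$$CKH\sum_kP_k\sqrt{\epsilon_k}\le CH.$$

**LOCATE at level $k$ on $\mathcal F_k$.** These calls share their lists. Together they pull an arm at most as often as the largest number of its outcomes that one of them reads. By Lemma 6(c) and (d), their regret is at most

$$C\gamma_{\bar k+1}H\log K\le CH\Gamma_N.$$

**SWEEP at level $k=m^3$ on $\mathcal F_k$.** By Lemma 6(b), the level is correct and $s_k^2\ge a_*r/N$. The sweep pulls only optimal and competitive arms, and $\ell+\Lambda\le C\lambda$. By Theorem 1(a) and Lemma 8, its regret is at most

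$$A_m=\big(L_m+C\lambda\sqrt{L_m}+C\lambda^2\big)\sum_{i\in\mathcal C}y_i\min\Big\{1,\frac{20K\sigma_i}{s_{m^3}}\Big\}.$$

We sum over the $m$ with $m^3\le\bar k$ and $s_{m^3}^2\ge a_*r/N$. There are at most $\bar k^{1/3}$ of them, and each has $L_m\le C\bar k^{2/3}$. The terms containing $\lambda$ thus add up to at most $Cc\Gamma_N$.

For the terms $L_m$, fix $i$. The indices with $s_{m^3}>20K\sigma_i$ contribute at most $Cy_i\bar k^{2/3}$, by a geometric sum. The other indices, if there are any, form an interval $[m',m'']$, and

$$\sum_{m=m'}^{m''}L_m\le\log\frac{s_{m'^3}^2}{s_{m''^3}^2}+C\bar k^{2/3}\le\log^+\frac{N\sigma_i^2}{a_*r}+2\log(20K)+C\bar k^{2/3}.$$

Since $c\le8H$, we get $\sum_mA_m\le\Phi_N+CH\Gamma_N$ and $\max_mA_m\le CH\Gamma_N$.

**Restarts.** Weight $A_m$ by the bound $1-\pi+\pi_{m^3}$ on the probability of reaching its level. Adding the three parts, the expected regret in the first $N$ rounds of a run is at most

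$$(1-\pi)\Phi_N+CH\Gamma_N.$$

Runs are independent and identically distributed, and run number $u$ starts with probability at most $\pi^{u-1}$. Summing over $u$ gives $\overline R_N\le\Phi_N+CH\Gamma_N$.

Finally, Lemma 9 with the sure event gives

$$\mathbb E[T_j(N)]\le\frac1{1-\pi}\sum_{k\le\bar k}CP_k\frac{a_jr}{\Delta_j^2}\le C(\log N)^3\log(K\log N)\frac{a_jr}{\Delta_j^2}.\qquad∎$$

### Appendix A.3. Proof of Corollary 3

Fix $\delta>0$. Arms with $\Delta_j\le\delta$ cause regret at most $\delta N$. Let $y_i^\delta$, $c_\delta$ and $H_\delta$ refer to the instance obtained by deleting the arms with $0<\Delta_j\le\delta$. The deletion does not change $r$, $a_*$ or the stakes of the remaining arms.

Repeat the last part of Appendix A.2 on the original instance, counting only the regret of arms with $\Delta_j>\delta$. The first two parts hold with $H_\delta$, because subsets of separated sets are separated. In the third part, apply Theorem 1(a) to the reduced instance. The counted regret of a sweep is at most $\sum_iy_i^\delta I_i(n)$, since dropping pulls only decreases information. As $c_\delta\le8H_\delta$, we obtain

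$$\overline R_N\le\delta N+CH_\delta\mathcal L.$$

Clearly $H_\delta\le Ka_Kr/\delta$. If $\delta\ge r$, then $H_\delta=0$. Otherwise, consecutive arms $j<i$ of a separated set in the reduced instance satisfy $a_i-a_j\ge a_j\delta/(2r)$. The prices of such a set therefore sum to at most $3a_Kr/\delta$, so $H_\delta\le3a_Kr^2/\delta^2$. Optimizing $\delta$ in each of the two bounds proves the corollary. ∎

### Appendix A.4. Proof of Theorem 4

Put $n_j=\mathbb E_\mu[T_j(N)]$ and $Q=K\log N$. By Theorem 1(b), the arms with $h_i<H/Q$ contribute at most $2H$ to $\Phi_N$. Fix $i\in\mathcal C$ with $h_i\ge H/Q$, and set

$$u=\frac{\sigma_i}{16\kappa BKQ},\qquad\theta=\frac{r+u}{a_i}.$$

Then $\theta<\bar\mu_i$ and $1-\theta\ge1/(2\kappa)$.

Let $S=\{j\le i:\mu_j<\theta\}$. Obtain $\nu$ from $\mu$ by raising the conversion rates of the arms in $S$ to $\theta$. Then $\nu$ is an instance with optimal revenue $r+u\le2r$, and every arm outside $S$ has gap at least $u$ in $\nu$.

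**Gaps of the raised arms.** Every $j\in S$ is suboptimal in $\mu$, because $\theta<\bar\mu_i$. If $a_j\ge a_i/2$, then $\Delta_j\ge a_jr/H\ge\Delta_i/(2Q)$. Otherwise $r_j<(r+u)/2$, so $\Delta_j\ge r/4$. In both cases

$$\Delta_j\ge\frac{\Delta_i}{4Q}\ge4\kappa BKu.\tag{A.15}$$

**Divergence between the instances.** For $j\in S$, we have $a_i(\theta-\mu_j)\le\Delta_j+u\le2\Delta_j$. The integral representation of $d$ gives

$$d(\mu_j,\theta)-d(\mu_j,q_i)\le\frac{(\theta-q_i)(\theta-\mu_j)}{\theta(1-\theta)}\le\frac{4\kappa u\Delta_j}{a_ir}.$$

Multiplied by $n_j\le Ba_1r/\Delta_j^2$, this is at most $1/K$, by (A.15). By the divergence decomposition [19, Lemma 15.1], the laws of the first $N$ rounds satisfy

$$\mathrm{KL}(\mathbb P_\mu,\mathbb P_\nu)=\sum_{j\in S}n_jd(\mu_j,\theta)\le I_i(n)+1.$$

**Change of measure.** Let $\mathcal A$ be the event that the arms of $S$ receive at least $N/2$ pulls. By regularity and Markov's inequality, both $\mathbb P_\mu(\mathcal A)$ and $\mathbb P_\nu(\mathcal A^c)$ are at most $2KBa_1r/(Nu^2)$. The Bretagnolle–Huber inequality [19, Theorem 14.2] states that

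$$\mathbb P_\mu(\mathcal A)+\mathbb P_\nu(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_\mu,\mathbb P_\nu)}.$$

Hence $I_i(n)\ge\log\big(Nu^2/(8eKBa_1r)\big)$. Since $a_1\le a_*$ and $I_i(n)\ge0$,

$$I_i(n)\ge\log^+\frac{N\sigma_i^2}{a_*r}-C\log(BK\kappa\log N).$$

Multiply by $y_i$ and sum over the arms with $h_i\ge H/Q$. Theorem 1 then gives

$$\overline R_N\ge\sum_{i\in\mathcal C}y_iI_i(n)\ge\Phi_N-CH\log(BK\kappa\log N).\qquad∎$$
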